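\documentclass[12pt,oneside]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ex}{\mathrm{ex}}

\begin{document}
\title[Elicitability and line-wise coherence]{A characterization of weighted multivariate expectiles by elicitability and line-wise coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all vector-valued risk measures of bounded random vectors that satisfy three conditions. The vector is elicitable by a continuous scoring function, each component is coherent in its own risk, and no component reduces to the mean when the other risks are constant. These measures are exactly the vectors of expectiles in which gains and losses are weighted by fixed continuous functions of the other risks. Under invariance by translation, the weights are Esscher tilts, and the measure is described by one level per risk and one matrix. We also find all continuous scoring functions of these measures and describe their response to dependence.
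\end{abstract}
\maketitle

\section*{Introduction}
Coherence, in the sense of Artzner et al. (1999) \cite{ADEH}, makes a risk measure usable as a capital requirement. Elicitability, whose role was emphasized by Gneiting (2011) \cite{Gn}, allows competing forecasts of it to be ranked. For a single risk, the two requirements together select one family. By the works of Weber (2006) \cite{We}, Bellini and Bignozzi (2015) \cite{BB}, Ziegel (2016) \cite{Zi} and Delbaen et al. (2016) \cite{DBBZ}, it consists of the expectiles of Newey and Powell (1987) \cite{NP}.\\

Maume-Deschamps, Rulli\`ere and Said (2017) \cite{MRS} looked for the corresponding objects for a portfolio of $d$ business lines. They wanted a vector of $d$ capital amounts that is elicitable, has coherence properties and reacts to dependence. They built such vectors from norms and matrices, noted the absence of an axiomatic characterization, and left the choice of construction to the user. Other multivariate expectiles were proposed by Herrmann et al. (2018) \cite{HHM} and by Daouia and Paindaveine \cite{DP}. The elicitability of set-valued measures is studied by Fissler et al. (2021) \cite{FHR}.\\

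The literal extension of the coherence axioms gives no useful answer. Molchanov and M\"uhlemann (2021) \cite{MM} and Ararat and Feinstein (2024) \cite{AF} showed that a vector-valued risk measure which is sublinear, or convex and lower semicontinuous, in the whole vector ignores dependence. We therefore apply the axioms from the position of the manager of one line, who controls the risk of that line and takes the others as given. Each component is then a coherent factor risk measure in the sense of Assa and Liu (2024) \cite{AL}, with the other lines as factors. This class is very large. It contains the marginal and conditional expected shortfalls used for systemic risk. Fissler and Hoga (2024) \cite{FH} proved that these two particular measures are not elicitable, even together with the quantiles that define them.\\

We prove a multivariate counterpart of the expectile theorem in this setting. We work with bounded risks and continuous scoring functions, and we assume that each line carries a safety loading. Theorem \ref{main} states that the vector is then elicitable if and only if the capital $x_i$ of each line solves
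$$\E[a_i(X_{-i})(X_i-x_i)_+]=\E[b_i(X_{-i})(X_i-x_i)_-]$$
for fixed continuous functions $a_i>b_i>0$ of the other risks $X_{-i}$. So coherence of every line, elicitability and sensitivity to dependence are compatible, but the stress weights cannot adapt to the distribution. In particular, they cannot refer to the capital held by the other lines. With invariance by translation, only a finite-dimensional family indexed by a matrix remains (Theorem \ref{esscher}). The additivity of the score across lines, regarded in \cite{MRS} as a strong restriction, turns out to follow from the axioms (Theorem \ref{scores}).\\

The ingredients of the formula are known. For fixed $X_{-i}$ it defines a duet expectile of Bellini et al. (2024) \cite{BMWW}. Weighting one risk by others goes back to B\"uhlmann (1980) \cite{Bu}, see also Furman and Zitikis (2008) \cite{FuZ}, and the reweighting of scores appears in \cite{Gn}. Our contribution is that there are no other solutions. The univariate argument does not extend directly, since the components are not assumed to be elicitable separately, and convex level sets no longer suffice (Proposition \ref{cxls}). We use a balancing construction in the spirit of \cite{We}. We also use the principle of Osband (1985) \cite{Os}, developed for differentiable expected scores by Fissler and Ziegel (2016) \cite{FZ}, which we have to establish here for scores that are only continuous.\\

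Section 1 sets out the axioms, and Section 2 introduces the weighted expectiles and states the characterization. In Section 3 we derive a system of optimality equations from the axioms. Section 4 shows that this system decouples, which completes the proof. The last section treats scoring functions and the impact of dependence.

\section{Coherent and elicitable risk measures}
This section recalls the univariate theorem and introduces the multivariate axioms. Random variables represent losses, are bounded, and are defined on an atomless probability space. We write $u_\pm=\max(\pm u,0)$ and
$$\psi_\kappa(u)=\kappa u_+-u_-.$$
The canonical basis of $\R^d$ is $e_1,\dots,e_d$, and $x_{-i}$ is the vector $x$ without its $i$th coordinate.

\subsection{The univariate case}
A map $\rho:L^\infty\to\R$ is \emph{coherent} if it is nondecreasing, subadditive, positively homogeneous and cash additive, that is, $\rho(U+c)=\rho(U)+c$. The expectile $\ex_\alpha(U)$ is the unique solution $x$ of $\E[\psi_\kappa(U-x)]=0$, where $\kappa=\alpha/(1-\alpha)$. We use the following result.

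\begin{theorem}[Delbaen et al. \cite{DBBZ}]\label{uni}
Let $\rho$ be coherent and law invariant, with level sets that are stable under mixtures of distributions. Then $\rho$ is the essential supremum, or $\rho=\ex_\alpha$ for some $\alpha\in[1/2,1)$.
\end{theorem}

\subsection{Multivariate axioms}
\begin{definition}[Axioms]
For a map $T:(L^\infty)^d\to\R^d$ we consider the following properties.
\begin{itemize}
\item[(C)] \emph{Line-wise coherence.} For every $i$ and every $X_{-i}$, the map $X_i\mapsto T_i(X)$ is coherent.
\item[(L)] \emph{Safety loading.} For every $i$ and every constant $X_{-i}$, the map $X_i\mapsto T_i(X)$ is not the expectation.
\item[(E)] \emph{Elicitability.} There is a continuous $S:\R^d\times\R^d\to\R$ such that, for every $X$, $T(X)$ is the unique minimizer of $x\mapsto\E[S(x,X)]$.
\end{itemize}
\end{definition}
No convexity, differentiability or invariance is required of $S$. Under (E), $T(X)$ depends only on the law of $X$. Let $\M$ be the set of nonzero positive measures on $\R^d$ with finite support. For $\mu\in\M$, $T(\mu)$ denotes the value of $T$ at the normalized law. For a function $g(y)$ and a finitely supported signed measure $\sigma$, we write $g(\sigma)=\int g\,d\sigma$. For instance, $S(x,\sigma)=\int S(x,y)\,\sigma(dy)$.

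\begin{Proposition}[First consequences]\label{first}
Let $T$ satisfy (C) and (E).
\begin{enumerate}
\item $T_i(X)$ lies between the essential infimum and the essential supremum of $X_i$.
\item $T$ is continuous for the weak convergence of laws with uniformly bounded supports.
\item If $T(\mu)=T(\nu)=x$, then $T(\mu+\nu)=x$.
\item Under (L), there are continuous functions $\kappa_i:\R^{d-1}\to(1,\infty)$ such that, when $X_{-i}=w$ is constant, $T_i(X)$ is the solution $x$ of $\E[\psi_{\kappa_i(w)}(X_i-x)]=0$.
\end{enumerate}
\end{Proposition}
\begin{proof}
Item (1) follows from (C). For (2), the values of $T$ along a convergent sequence of laws are bounded by (1). Since $S$ is uniformly continuous on compact sets, each of their limit points minimizes the limiting expected score. Item (3) holds because $S(\cdot,\mu+\nu)=S(\cdot,\mu)+S(\cdot,\nu)$.

If $X_{-i}=w$, then $T_{-i}(X)=w$ by (1). By (3), Theorem \ref{uni} applies to $X_i\mapsto T_i(X)$. The essential supremum is excluded by (2), and the mean by (L). Finally, $\kappa_i/(1+\kappa_i)$ is the value of $T_i$ for a fair Bernoulli variable, so it is continuous in $w$.
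\end{proof}
For $x\in\R^d$ we write $\kappa_i(x)$ instead of $\kappa_i(x_{-i})$.

\section{Weighted multivariate expectiles}
We now present the measures that satisfy the axioms, first in general and then under invariance by translation.

\subsection{Weighted expectiles}
\begin{definition}[Weighted expectiles]
For $i=1,\dots,d$, let $a_i>b_i>0$ be continuous functions on $\R^{d-1}$, and put
$$v_i(s,y)=a_i(y_{-i})(y_i-s)_+-b_i(y_{-i})(y_i-s)_-.$$
The \emph{weighted expectile} of $X$ is the vector whose $i$th component is the unique zero of the strictly decreasing function $s\mapsto\E[v_i(s,X)]$.
\end{definition}
In a scenario where the other lines lose $w$, line $i$ is assessed at the level $a_i(w)/(a_i(w)+b_i(w))$, and this scenario receives the weight $a_i(w)+b_i(w)$.

\begin{Proposition}[Sufficiency and uniqueness of the weights]\label{suff}
A weighted expectile $T$ satisfies (C), (L) and (E). It determines each pair $(a_i,b_i)$ up to a positive constant factor.
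\end{Proposition}
\begin{proof}
We have $T_i(X)\le s$ if and only if $\E[v_i(s,X)]\le0$. For $a>b>0$, the function $u\mapsto au_+-bu_-=\max(au,bu)$ is increasing and sublinear, which gives (C). For constant $X_{-i}$ we obtain an expectile of level greater than $1/2$, which gives (L). The strictly convex score
$$S(x,y)=\sum_{i=1}^d\left(a_i(y_{-i})(y_i-x_i)_+^2+b_i(y_{-i})(y_i-x_i)_-^2\right)$$
gives (E). If $(X_i,X_{-i})$ equals $(1,w)$ with probability $p$ and $(-1,w')$ otherwise, then $T_i(X)=0$ exactly when $p\,a_i(w)=(1-p)\,b_i(w')$. So $T$ determines all ratios $a_i(w)/b_i(w')$.
\end{proof}

The converse is our main result. It is proved in Sections 3 and 4.

\begin{theorem}[Characterization]\label{main}
A map $T:(L^\infty)^d\to\R^d$ satisfies (C), (L) and (E) if and only if it is a weighted expectile.
\end{theorem}

\subsection{Esscher expectiles}
\begin{definition}[Esscher expectiles]
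Let $\alpha\in(1/2,1)^d$, and let $\Pi=(\pi_{ij})$ be a real $d\times d$ matrix with zero diagonal. The $i$th component of the \emph{Esscher expectile} $\ex^\Pi_\alpha(X)$ is the $\alpha_i$-expectile of $X_i$ under the probability with density proportional to $\exp(\sum_j\pi_{ij}X_j)$.
\end{definition}

\begin{theorem}[Characterization under invariance by translation]\label{esscher}
A map $T:(L^\infty)^d\to\R^d$ satisfies (C), (L), (E) and $T(X+c)=T(X)+c$ for all $X$ and all $c\in\R^d$ if and only if it is an Esscher expectile. The parameters $\alpha$ and $\Pi$ are unique.
\end{theorem}
\begin{proof}
An Esscher expectile is a weighted expectile, and a translation multiplies its weights by constants. Conversely, $T$ is a weighted expectile by Theorem \ref{main}. For $c\in\R^{d-1}$, the pairs $(a_i(\cdot+c),b_i(\cdot+c))$ and $(a_i,b_i)$ define the same component $T_i$. By Proposition \ref{suff}, the first pair is a multiple $\gamma_i(c)$ of the second. The function $\gamma_i=a_i/a_i(0)=b_i/b_i(0)$ is continuous and positive, and $\gamma_i(c+c')=\gamma_i(c)\gamma_i(c')$. It is therefore the exponential of a linear form. Take $\alpha_i=a_i(0)/(a_i(0)+b_i(0))$. Uniqueness follows from Proposition \ref{suff}.
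\end{proof}

\section{The system of optimality}
We prove Theorem \ref{main} by induction on $d$. The case $d=1$ is Proposition \ref{first}(4). In this section and the next, $d\ge2$, the theorem is known in dimension $d-1$, and $T$ satisfies (C), (L) and (E). We will often use the Poincar\'e--Miranda theorem: a continuous map from a box of $\R^n$ to $\R^n$ has a zero if, for each $j$, its $j$th component has opposite signs on the two faces orthogonal to $e_j$.

\subsection{One line against the others}
We single out the first line and write $y=(u,w)$ and $X=(U,W)$. The coordinates of $\R^{d-1}$ are numbered from $2$ to $d$. Let
$$\theta(W)=T_{-1}(0,W)$$
be the capital of the other lines when the first one is riskless. Since $T(0,W)=(0,\theta(W))$, the map $\theta$ satisfies the three axioms in dimension $d-1$. So it is a weighted expectile. For $\mu\in\M$, let $\theta(\mu)$ be its value at the $w$-marginal of $\mu$. Then $\theta_j(\mu)$ is the unique zero of $s\mapsto G_j(s,\mu)$, where
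$$G_j(s,y)=a^0_j(w_{-j})(w_j-s)_+-b^0_j(w_{-j})(w_j-s)_-,\qquad j\ge2,$$
with continuous weights $a_j^0>b_j^0>0$. The functions $G_j$ do not depend on $u$. For $r\ge0$, we denote by $\mu^r$ the image of $\mu$ under $(u,w)\mapsto(ru,w)$.

\begin{Proposition}[A second family of convex level sets]\label{second}
If $T_1(\mu)=T_1(\nu)=0$ and $\theta(\mu)=\theta(\nu)=t$, then $T_1(\mu+\nu)=0$.
\end{Proposition}
\begin{proof}
Fix $\eta>0$. For $s\in[-\eta,\eta]^{d-1}$, add to $\mu$ the masses $|s_j|$ at the points $(0,t+\mathrm{sign}(s_j)e_j)$. Then translate the first coordinate so that $T_1$ vanishes, and call the result $\mu_s$. It depends continuously on $s$, and $\mu_0=\mu$. The quantity $G_j(t_j,\mu_s)$ has the sign of $s_j$, and hence so does $\theta_j(\mu_s)-t_j$.

By homogeneity, $T_1(\mu_s^r)=0$. By continuity, $T_{-1}(\mu_s^r)\to\theta(\mu_s)$ as $r\to0$, uniformly in $s$. For every small $r>0$, the Poincar\'e--Miranda theorem gives $s$ with $T(\mu_s^r)=(0,t)$. In the same way, for the same small $r$, there is $s'$ with $T(\nu_{s'}^r)=(0,t)$. By Proposition \ref{first}(3),
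$$T_1(\mu_s+\nu_{s'})=r^{-1}T_1(\mu_s^r+\nu_{s'}^r)=0.$$
We conclude by letting $\eta\to0$.
\end{proof}

\begin{Proposition}[Weights depending on the capital of the other lines]\label{weights}
There are continuous real functions $a,b$ on $\R^{d-1}\times\R^{d-1}$, with $a(t,t)=\kappa_1(t)$ and $b(t,t)=1$, such that
$$V_1(x,y)=a(x_{-1},w)(u-x_1)_+-b(x_{-1},w)(u-x_1)_-$$
satisfies
\begin{equation}\label{theta}
V_1\big((T_1(\mu),\theta(\mu)),\mu\big)=0\qquad\text{for all }\mu\in\M.
\end{equation}
\end{Proposition}
\begin{proof}
Fix $t$. Put $\kappa=\kappa_1(t)$, and regard $\psi=\psi_\kappa$ as a function of the coordinate $u$. Let $\mathcal D$ be the convex cone $\{\mu\in\M:\theta(\mu)=t\}$, and let $\mathcal F\subset\mathcal D$ consist of the measures carried by $\R\times\{t\}$. For $\nu\in\mathcal F$, we have $T_1(\nu)=0$ if and only if $\psi(\nu)=0$.

We say that $\nu\in\mathcal F$ \emph{balances} $\mu\in\mathcal D$ if $T_1(\mu+\nu)=0$. For large $n$, $T_1(\mu+n\delta_{(u,t)})$ is negative at $u=-1$ and positive at $u=1$. So $\mu$ is balanced by $n\delta_{(u,t)}$ for some $|u|<1$.

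We claim that $\psi(\nu)$ is the same for all $\nu$ that balance $\mu$. Suppose that $\nu$ and $\nu'$ balance $\mu$ and that $\psi(\nu)>\psi(\nu')$. Let $\tau_\eta$ be the translation of $u$ by $\eta$. For small $\eta>0$, put
$$\zeta=\nu'+\tau_{-\eta}\nu+\gamma+n\delta_{(0,t)},$$
where $\gamma$ is a nonnegative mass at $(1,t)$ or $(-1,t)$ such that $\psi(\tau_{-\eta}\nu+\gamma)=0$. Then
$$\psi(\zeta)=\psi(\nu'),\qquad\psi(\tau_\eta\zeta)=\psi(\nu')+O(\eta)+n\kappa\eta,$$
and the term $O(\eta)$ does not involve $n$. Choose the real number $n$ so that $\psi(\tau_\eta\zeta)=\psi(\nu)$. It tends to $+\infty$ as $\eta\to0$. The measures $\zeta-\nu'$ and $\tau_\eta\zeta-\nu$ belong to $\mathcal F$ and integrate $\psi$ to zero. Proposition \ref{second} gives
$$T_1(\mu+\zeta)=T_1(\mu+\tau_\eta\zeta)=0.$$
Realize the normalized measure $\mu+\zeta$ as the law of $(U,W)$, the part $\zeta$ corresponding to an event $A$. Then $\mu+\tau_\eta\zeta$ corresponds to $(U+\eta\mathbf 1_A,W)$. By subadditivity,
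$$0=T_1(U,W)\le T_1(U+\eta\mathbf 1_A,W)+\eta\,T_1(-\mathbf 1_A,W)=\eta\,T_1(-\mathbf 1_A,W).$$
But the law of $(-\mathbf 1_A,W)$ tends to $\delta_{(-1,t)}$ as $\eta\to0$, so $T_1(-\mathbf 1_A,W)\to-1$. This contradiction proves the claim.

Define $\ell_t(\mu)=-\psi(\nu)$, where $\nu$ is any measure that balances $\mu$. By Proposition \ref{second}, $\ell_t$ is additive on $\mathcal D$. It vanishes when $T_1(\mu)=0$, since $\delta_{(0,t)}$ then balances $\mu$. It also satisfies $\ell_t(c\mu)=c\,\ell_t(\mu)$ for $c>0$ and $\ell_t(\mu^r)=r\,\ell_t(\mu)$ for $r\ge0$, and it coincides with $\psi$ on $\mathcal F$.

For $w\in\R^{d-1}$, let $\beta_{t,w}$ be the smallest nonnegative measure on the points $(0,t\pm e_j)$ such that $G_j(t_j,\delta_{(0,w)}+\beta_{t,w})=0$ for all $j\ge2$. It is continuous in $(t,w)$, and $\beta_{t,t}=0$. Put
$$a(t,w)=\ell_t(\delta_{(1,w)}+\beta_{t,w}),\qquad b(t,w)=-\ell_t(\delta_{(-1,w)}+\beta_{t,w}).$$
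For $\mu\in\mathcal D$, the measure $\beta=\int\beta_{t,w}\,d\mu$ is carried by $\{u=0\}$, and it is zero or belongs to $\mathcal D$. Therefore
$$\ell_t(\mu)=\ell_t(\mu+\beta)=\int\big(a(t,w)u_+-b(t,w)u_-\big)\,d\mu.$$
This proves \eqref{theta} when $T_1(\mu)=0$. The general case follows by cash additivity.

Finally, let $(t^k,w^k)\to(t,w)$. For large $k$, the measures defining $a(t^k,w^k)$ are balanced by $n\delta_{(u_k,t^k)}$, with a fixed $n$ and $|u_k|<1$. If $u$ is a limit point of $(u_k)$, then $n\delta_{(u,t)}$ balances the limiting measure. Hence $a(t^k,w^k)=-n\psi_{\kappa_1(t^k)}(u_k)\to a(t,w)$. The same argument applies to $b$.
\end{proof}

\subsection{The full system}
Applying Proposition \ref{weights} to each line gives a continuous map $V=(V_1,\dots,V_d)$. The weights in $V_i(x,y)$ depend only on $(x_{-i},y_{-i})$. Their values on the diagonal give
\begin{equation}\label{local}
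V(x,x+se_i)=\psi_{\kappa_i(x)}(s)\,e_i,\qquad V_i(x,y)=\psi_{\kappa_i(x)}(y_i-x_i)+o(|y-x|)
\end{equation}
as $y\to x$, locally uniformly in $x$.

\begin{Proposition}[System of optimality]\label{system}
For $\mu\in\M$, we have $T(\mu)=x$ if and only if $V(x,\mu)=0$. Moreover, suppose that a function $g$ vanishes on $\{y_i=x_i\}$, and that $g(\mu)=0$ whenever $T(\mu)=x$. Then $g$ is a multiple of $V_i(x,\cdot)$.
\end{Proposition}
\begin{proof}
If $T(\mu)=x$, then $T(\delta_x+\varepsilon\mu)=x$ for all $\varepsilon>0$. The atom at $x$ does not contribute to \eqref{theta}, so $V_1((x_1,\theta(\delta_x+\varepsilon\mu)),\mu)=0$. Letting $\varepsilon\to0$ gives $V_1(x,\mu)=0$. The other components are treated in the same way.

For the converse, write $\kappa_j=\kappa_j(x)$ and put
$$\nu_s=\sum_{j=1}^d\big((1+s_j)\delta_{x+re_j}+\kappa_j\delta_{x-re_j}\big),\qquad s\in[-1,1]^d.$$
Then $V_j(x,\nu_s)=r\kappa_js_j$. After normalization, $\nu_s$ is the law of $x+rZ$, with $Z$ not depending on $r$. By (C), $(T_j(\nu_s)-x_j)/r$ is the value of $T_j$ when line $j$ is $Z_j$ and the other lines are $x_{-j}+rZ_{-j}$. As $r\to0$, it converges uniformly in $s$ to a limit which has the sign of $s_j$, by Proposition \ref{first}(4). For a fixed small $r$, the Poincar\'e--Miranda theorem gives $s$ with $T(\nu_s)=x$. By the first part, $s=0$.

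Now let $V(x,\mu)=0$ and $\Phi_\varepsilon(s)=T(\varepsilon\mu+\nu_s)$. The set $I=\{\varepsilon\ge0:\Phi_\varepsilon(0)=x\}$ is closed and contains $0$. Let $\varepsilon_0\in I$. If $\Phi_{\varepsilon_0}(s)=\Phi_{\varepsilon_0}(s')=x'$, the first part gives
$$\sum_j(s_j-s_j')\,V(x',x+re_j)=0.$$
These $d$ vectors are linearly independent when $x'$ is near $x$, so $\Phi_{\varepsilon_0}$ is injective on a small closed ball around $0$. A continuous injection has Brouwer degree $\pm1$. Hence, for $\varepsilon$ near $\varepsilon_0$, $\Phi_\varepsilon$ also takes the value $x$ on this ball, and by the first part it does so at $s=0$. Thus $I$ is open in $[0,\infty)$, so $I=[0,\infty)$. Letting $\varepsilon\to\infty$ gives $T(\mu)=x$.

For the last assertion, subtract from $g$ a multiple of $V_i(x,\cdot)$ so that $g(x+e_i)=0$. Testing with $\delta_{x+e_i}+\kappa_i\delta_{x-e_i}$ gives $g(x-e_i)=0$. So $g$ vanishes at all the points $x\pm e_j$. By \eqref{local}, any $\delta_y$ can be completed by masses at these points into a solution of $V(x,\mu)=0$. Hence $g(y)=0$.
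\end{proof}

The constant $0$ plays no special role in the definition of $\theta$. Indeed, apply Proposition \ref{weights} to the map $X\mapsto T(X+ce_1)-ce_1$, whose first component is still $T_1$. We obtain \eqref{theta} for $\theta(W)=T_{-1}(c,W)$, with some function $\widetilde V_1$. As in the first paragraph of the last proof, $\widetilde V_1(x,\mu)=0$ whenever $T(\mu)=x$. By Proposition \ref{system} and the normalization at $y=x-e_1$, we get $\widetilde V_1=V_1$. So \emph{\eqref{theta} holds with the same $V_1$ when $0$ is replaced by any constant $c$.}

\section{Decoupling of the system}
It remains to show that the weights $a(t,\cdot)$ and $b(t,\cdot)$ depend on $t$ only through a common factor. There are two reasons why they cannot vary with $t_j$. If the equation of line $j$ ignores the loss of line $1$, the reason is the symmetry of the mixed derivatives of the score. Otherwise, it is a comparison between \eqref{theta} and Proposition \ref{system}.

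\subsection{Derivatives of a continuous score}
\begin{Proposition}[Diagonal form of Osband's principle]\label{osband}
There are positive Radon measures $m_1,\dots,m_d$ on $\R^d$ such that, for every $y$ and in the sense of distributions,
$$\partial_iS(\cdot,y)=-V_i(\cdot,y)\,m_i.$$
\end{Proposition}
\begin{proof}
We work in a small ball $O$ around a point $x^0$. This suffices, because the choice $y=x^0+e_i$ determines $m_i$ there, so the local measures agree on overlaps. Put $Y_0=\{x^0\pm e_j:1\le j\le d\}$. By \eqref{local}, we can choose $O$ and $c>0$ such that
\begin{equation}\label{span}
\min_{y\in Y_0}\lambda\cdot V(x,y)\le-c|\lambda|\qquad(x\in O,\ \lambda\in\R^d).
\end{equation}
We may also assume that the matrix $P(x)$ with rows $V(x,x^0+e_j)$ has a bounded inverse on $O$. Define
$$\xi(x)=\big(S(x,x^0+e_j)\big)_{1\le j\le d},\qquad\Lambda=\Lambda(x,h)=-P(x)^{-1}\big(\xi(x+h)-\xi(x)\big).$$
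The error terms below are taken as $h\to0$ and are uniform for $x,x+h\in O$.

\emph{Step 1: increments.} Let $Y$ consist of $Y_0$, an arbitrary fixed point, and the points $x+2|h|p$ with $p\in\{-1,1\}^d$. Put $\Delta(y)=S(x+h,y)-S(x,y)$. By Proposition \ref{system}, $\Delta(\mu)\ge0$ if $V(x,\mu)=0$, and $\Delta(\mu)\le0$ if $V(x+h,\mu)=0$. Farkas' lemma gives $\lambda,\lambda'\in\R^d$ with
\begin{equation}\label{farkas}
\lambda\cdot V(x,y)\le\Delta(y)\le\lambda'\cdot V(x+h,y),\qquad y\in Y.
\end{equation}
Thus $(\lambda'-\lambda)\cdot V(x+h,y)\ge-o(|\lambda|)$ on $Y_0$, and \eqref{span} gives $\lambda'-\lambda=o(|\lambda|)$. It follows that $\Delta(y)=\lambda\cdot V(x,y)+o(|\lambda|)$ on $Y$. The points $x^0+e_j$ show that $\lambda=-\Lambda+o(|\Lambda|)$. Hence, for every fixed $y$,
\begin{equation}\label{incr}
S(x+h,y)-S(x,y)=-\Lambda\cdot V(x,y)+o(|\Lambda|).
\end{equation}
At $y=x+2|h|p$, \eqref{local} gives $V(x+h,y)=O(|h|)$ and $V_j(x,y)-V_j(x+h,y)=q_jh_j+o(|h|)$. Here $q_j=\kappa_j(x)$ if $p_j=1$, and $q_j=1$ if $p_j=-1$. Comparing the two ends of \eqref{farkas}, we obtain
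\begin{equation}\label{mono}
\sum_jq_jh_j\Lambda_j\ge-o(|\Lambda||h|)\qquad\text{for all }q\in\prod_j\{1,\kappa_j(x)\}.
\end{equation}

\emph{Step 2: bounded variation.} Take $h=\varepsilon p$, with $\varepsilon>0$ and $p\in\{-1,1\}^d$. Minimizing the left side of \eqref{mono} over $q$ gives
$$\sum_j\frac{\kappa_j(x)+1}{2}\,p_j\Lambda_j\ge\sum_j\frac{\kappa_j(x)-1}{2}\,|\Lambda_j|-o(|\Lambda|).$$
Since $\kappa_j>1$, the right side is at least a positive constant times $|\xi(x+\varepsilon p)-\xi(x)|$ for small $\varepsilon$. The left side is a linear form in $\xi(x+\varepsilon p)-\xi(x)$ whose coefficients are continuous in $x$. After shrinking $O$, we can freeze these coefficients at $x^0$. This gives a fixed linear form $L_p$ such that
$$|\xi(x+\varepsilon p)-\xi(x)|\le L_p\big(\xi(x+\varepsilon p)-\xi(x)\big).$$
For a test function $\chi\ge0$ on $O$, we deduce
$$\int\chi(x)\frac{|\xi(x+\varepsilon p)-\xi(x)|}{\varepsilon}\,dx\le\int\frac{\chi(x-\varepsilon p)-\chi(x)}{\varepsilon}\,L_p(\xi(x))\,dx=O(1).$$
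Each $e_i$ is the average of two vectors $p$. So the functions $\Lambda(\cdot,\varepsilon e_i)/\varepsilon$ are bounded in $L^1_{\mathrm{loc}}(O)$. Along a subsequence, their components converge vaguely to signed measures $\omega_{1i},\dots,\omega_{di}$. From \eqref{incr} and \eqref{mono},
$$\partial_iS(\cdot,y)=-\sum_kV_k(\cdot,y)\,\omega_{ki}\quad\text{for all }y,\qquad\omega_{ii}\ge0.$$

\emph{Step 3: off-diagonal terms.} Let $i\ne j$. The identity $\partial_j\partial_iS=\partial_i\partial_jS$ means that, for every test function $\varphi$ on $O$,
\begin{equation}\label{sym}
\sum_k\int V_k(z,y)\,\partial_j\varphi(z)\,\omega_{ki}(dz)=\sum_k\int V_k(z,y)\,\partial_i\varphi(z)\,\omega_{kj}(dz).
\end{equation}
Let $\varphi_0$ be smooth, supported in the unit ball, with integral $1$. Take $\varphi(z)=\varphi_0((z-x)/\varepsilon)$ and $y=x+2\varepsilon p$. Multiply \eqref{sym} by $\varepsilon^{-d}\chi(x)$, integrate in $x$, and substitute $x=z-\varepsilon s$. By \eqref{local}, $\varepsilon^{-1}V_k(z,y)$ tends to $q_k(z)(2p_k-s_k)$, uniformly for $|s|\le1$, with $q_k$ as in Step 1. Moreover, $\int(2p_k-s_k)\,\partial_j\varphi_0(s)\,ds$ equals $1$ if $k=j$ and $0$ otherwise. As $\chi$ is arbitrary, the limit gives
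$$q_j\,\omega_{ji}=q_i\,\omega_{ij}.$$
Changing the sign of $p_j$ alone and subtracting, we get $(\kappa_j-1)\,\omega_{ji}=0$. So $\omega_{ji}=0$, and we take $m_i=\omega_{ii}$.
\end{proof}

\begin{Proposition}[Increments along a segment]\label{segment}
Let $x'=x+he_i$ with $h>0$, and let $\sigma$ be a finitely supported signed measure. If $V_i(\cdot,\sigma)$ equals a constant $c$ on $[x,x']$, then $S(x,\sigma)-S(x',\sigma)$ has the sign of $c$. In particular, it vanishes if $c=0$.
\end{Proposition}
\begin{proof}
Write $\Gamma(\sigma)=S(x,\sigma)-S(x',\sigma)$. If a signed measure $\sigma'$ satisfies $V_i(\cdot,\sigma')>0$ on the segment, the same holds on a neighborhood of it. Proposition \ref{osband} and the continuity of $S$ then give $\Gamma(\sigma')\ge0$.

If $c>0$, apply this to $\sigma-\eta\delta_{x'}$ with $\eta>0$ small. We get $\Gamma(\sigma)\ge\eta\,\Gamma(\delta_{x'})$, which is positive because $T(\delta_{x'})=x'$. If $c<0$, replace $\sigma$ by $-\sigma$. If $c=0$, apply it to $\pm\sigma+\eta\delta_{x'+e_i}$ and let $\eta\to0$.
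\end{proof}

\subsection{The weights do not depend on the capital}
For $t\in\R^{d-1}$, let $f(t)$ be the one-dimensional space spanned by the nonzero pair of functions $(a(t,\cdot),b(t,\cdot))$. We want to prove that $f$ is constant.

\begin{Proposition}[Reciprocity]\label{recip}
Let $j\ge2$. Suppose that $V_j((x_1,t),y)$ does not depend on $y_1$, for two distinct values of $x_1$. Then $f$ is constant on the line $t+\R e_j$.
\end{Proposition}
\begin{proof}
Call the two values $s<s'$, and let $t'\in t+\R e_j$, $t'\neq t$. Consider the rectangle $[s,s']\times[t,t']$. Let $\sigma$ be any finite linear combination of measures of the forms
$$\delta_{(s'+1,w)}-\delta_{(s',w)}\qquad\text{and}\qquad\delta_{(s,w)}-\delta_{(s-1,w)}.$$
The weights of $V_j$ do not involve $x_j$, so $V_j(\cdot,\sigma)=0$ on the two sides parallel to $e_j$. By Proposition \ref{segment}, $S(\cdot,\sigma)$ has no increment along these sides. Its increments along the two other sides are therefore equal.

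On $[s,s']\times\{t\}$, the two displayed measures integrate $V_1$ to $a(t,w)$ and $b(t,w)$ respectively. The same holds with $t'$ in place of $t$. By Proposition \ref{segment} again, every finite linear combination of values of $a(t,\cdot)$ and $b(t,\cdot)$ has the same sign as the corresponding combination at $t'$. The two pairs are thus proportional.
\end{proof}

\begin{Proposition}[Feedback]\label{feedback}
Let $x=(x_1,t)$, and let $J\subset\{2,\dots,d\}$ be such that $V_j(x,y)$ depends on $y_1$ for each $j\in J$. Let $O$ be an open box containing $t$ on which $f$ depends only on the coordinates in $J$. Then $\{t'\in O:f(t')=f(t)\}$ has nonempty interior.
\end{Proposition}
\begin{proof}
We may assume $J\neq\emptyset$. Define $\theta$ and $G_j$ with the constant $c=x_1$, as allowed at the end of Section 3. Write $\kappa_j=\kappa_j(x)$. We normalize $b^0_j(t_{-j})=1$, so that $a_j^0(t_{-j})=\kappa_j$. Let $\mathcal C$ be the convex cone $\{\mu\in\M:T(\mu)=x\}$.

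For $j\in J$, the linear form $\mu\mapsto G_j(t_j,\mu)$ does not vanish identically on $\mathcal C$. Otherwise, by Proposition \ref{system}, $G_j(t_j,\cdot)$ would be a nonzero multiple of $V_j(x,\cdot)$, although it does not depend on $y_1$. Taking a generic positive combination, we find $\mu\in\mathcal C$ such that $g_j=G_j(t_j,\mu)\ne0$ for all $j\in J$.

For $r>0$ and $s\in[0,1/d]^J$, put
$$\nu_s=\Big(1-\sum_{j\in J}s_j\Big)\delta_x+\sum_{j\in J}s_j\,\frac{\delta_{x+re_j}+\kappa_j\delta_{x-re_j}}{1+\kappa_j}.$$
This measure belongs to $\mathcal C$ by Proposition \ref{system}. It is carried by $\{y_1=x_1\}$, so $\theta(\nu_s)=t$. If $|z|<r$ and $z$ has the sign of $g_j$, then $G_j(t_j+z,\nu_s)=-zH_j(s,r)$ for some $H_j(s,r)>0$. As $r\to0$, uniformly in $s$,
$$H_j(s,r)\longrightarrow(1-s_j)\,q_j+s_j\,\frac{2\kappa_j}{1+\kappa_j},$$
where $q_j=1$ if $g_j>0$, and $q_j=\kappa_j$ if $g_j<0$. This limit depends only on $s_j$. It is strictly monotone, because $1<2\kappa_j/(1+\kappa_j)<\kappa_j$. For fixed $r$, the equation defining $\theta_j$ gives, as $\varepsilon\to0$ and uniformly in $s$,
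$$\theta_j(\nu_s+\varepsilon\mu)=t_j+\varepsilon\,\frac{g_j}{H_j(s,r)}+o(\varepsilon).$$
We can therefore fix a small $r$, then a small $\varepsilon$, and compact intervals $B_j$ of positive length, with two properties. First, $\theta(\nu_s+\varepsilon\mu)\in O$ for all $s$. Second, $\theta_j(\nu_s+\varepsilon\mu)$ lies strictly on one side of $B_j$ when $s_j=0$, and strictly on the other side when $s_j=1/d$.

Let $t'\in O$ satisfy $t_j'\in B_j$ for all $j\in J$, and let $\mu'\in\mathcal C$. For all small $\eta\ge0$, both properties persist when $\mu$ is replaced by $\mu+\eta\mu'$. By the Poincar\'e--Miranda theorem, there is $s$ such that $t''=\theta(\nu_s+\varepsilon(\mu+\eta\mu'))$ agrees with $t'$ on $J$. Thus $f(t'')=f(t')$. The measure $\nu_s+\varepsilon(\mu+\eta\mu')$ lies in $\mathcal C$, and $\nu_s$ does not contribute to \eqref{theta}. Hence
$$V_1\big((x_1,t'),\mu+\eta\mu'\big)=0\qquad\text{for all small }\eta\ge0.$$
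So $V_1((x_1,t'),\mu')=0$ for every $\mu'\in\mathcal C$. By Proposition \ref{system}, $V_1((x_1,t'),\cdot)$ is a multiple of $V_1(x,\cdot)$, which means that $f(t')=f(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $K(t)$ be the set of $j\ge2$ such that $f$ is constant on $t+\R e_j$. Proportionality is a closed condition, so $K(t')\subset K(t)$ for all $t'$ near $t$. Let $Z$ be the set of points at which $f$ is not locally constant, and suppose that $Z\neq\emptyset$. Choose $t^0\in Z$ for which $K=K(t^0)$ has the fewest elements. There is an open box $O$ containing $t^0$ such that $K(t)=K$ for all $t\in Z\cap O$, and $b(t,t^0)>0$ for all $t\in O$.

Consider a segment of $O$ parallel to $e_k$, with $k\in K$. If it meets $Z$, then $f$ is constant on it by the choice of $O$. If it does not, then $f$ is locally constant on it, hence constant. So on $O$, $f$ depends only on the coordinates in $J=\{2,\dots,d\}\setminus K$.

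Let $t\in Z\cap O$. By Proposition \ref{recip}, for each $j\in J$ there is at most one $x_1$ such that $V_j((x_1,t),y)$ does not depend on $y_1$. Choosing $x_1$ outside these values, we can apply Proposition \ref{feedback}. The level set of $f$ in $O$ through $t$ thus has nonempty interior. This is also true for $t\in O\setminus Z$. Consequently, $f$ takes at most countably many values on $O$.

For each $w$, the continuous functions $t\mapsto a(t,w)/b(t,t^0)$ and $t\mapsto b(t,w)/b(t,t^0)$ depend only on $f(t)$. They have countable range on the connected set $O$, so they are constant. This contradicts $t^0\in Z$. Hence $Z=\emptyset$, and $f$ is constant.

Put $a_1=a(0,\cdot)$ and $b_1=b(0,\cdot)$. For each $w$, this pair is a nonzero multiple of $(a(w,\cdot),b(w,\cdot))$. Evaluating at $w$ gives $b_1(w)\ne0$ and $a_1(w)=\kappa_1(w)b_1(w)$. Since $b_1$ is continuous and $b_1(0)=1$, we have $a_1>b_1>0$. Equation \eqref{theta} now reads $v_1(T_1(\mu),\mu)=0$. The same holds for every line, so $T$ coincides on $\M$ with a weighted expectile. Both maps are continuous by Proposition \ref{first}(2), so they coincide on all bounded random vectors.
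\end{proof}

\section{Scoring functions and impact of dependence}
In this section, $d\ge2$. We describe how the measures of Theorem \ref{main} can be scored and how they react to dependence.

\subsection{Scoring functions}
For a univariate expectile, the consistent scores are described in \cite{Gn} and by Ehm et al. (2016) \cite{EGJK}. The additivity of sufficiently smooth scores for several quantiles or expectiles of one variable is due to Fissler and Ziegel \cite{FZ}.

\begin{theorem}[All continuous scores are additive]\label{scores}
A continuous function $S$ elicits a weighted expectile, in the sense of (E), if and only if
$$S(x,y)=c(y)+\sum_{i=1}^d\int_{x_i}^{y_i}v_i(s,y)\,dM_i(s),$$
where $c$ is continuous and each $M_i:\R\to\R$ is continuous and strictly increasing.
\end{theorem}
\begin{proof}
Such a score elicits the weighted expectile $T$, because $\E[v_i(s,X)]$ has the sign of $T_i(X)-s$.

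Conversely, we have $V_i(x,y)=v_i(x_i,y)/b_i(x_{-i})$. Absorbing the denominator into $m_i$, Proposition \ref{osband} gives $\partial_iS(\cdot,y)=-v_i(\cdot,y)\,m_i$. For $i\neq j$ and every test function $\varphi$, it follows that
$$\int v_i(z_i,y)\,\partial_j\varphi(z)\,m_i(dz)=\int v_j(z_j,y)\,\partial_i\varphi(z)\,m_j(dz).$$
Take $\varphi(z)=\varphi_1(z_{-j})\rho_\varepsilon(z_j-y_j)$, where $\rho_\varepsilon$ is a mollifier supported in $[-\varepsilon,\varepsilon]$. Fix $y_{-j}$ with $y_i>z_i$ on the support of $\varphi_1$. Multiply by $\chi(y_j)/a_i(y_{-i})$, where $\chi$ is a test function, and integrate in $y_j$. The right side is $O(\varepsilon)$, since $v_j=O(\varepsilon)$ on the support of $\varphi$. In the limit,
$$\int(y_i-z_i)\,\varphi_1(z_{-j})\,\chi'(z_j)\,m_i(dz)=0.$$
Subtracting this identity for two values of $y_i$ gives $\partial_jm_i=0$. So $m_i=dM_i(z_i)\,dz_{-i}$ with $M_i$ nondecreasing, and for each $y$ the announced formula holds for almost every $x$. The continuity of $S$ excludes jumps of $M_i$, so the formula holds everywhere, with $c(y)=S(y,y)$. If $M_i$ were constant on an interval, the minimizer would not be unique for some constant $X$.
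\end{proof}

For one risk, convex level sets and continuity can replace elicitability, by Theorem \ref{uni}. This fails for two risks. In the next example, which is an expectile analogue of the negative results of \cite{FH}, the stress on the first line is driven by the capital shortfall of the second.

\begin{Proposition}[Convex level sets are not sufficient]\label{cxls}
Let $\alpha\in(1/2,1)$, and let $g:\R\to(0,\infty)$ be continuous. Put $T_2(X)=\ex_\alpha(X_2)$. Let $T_1(X)$ be the $\alpha$-expectile of $X_1$ under the density proportional to $g(X_2-T_2(X))$. Then $T$ satisfies (C) and (L), is invariant by translation, and has convex level sets. It satisfies (E) only if $g(z)=g(0)e^{\pi z}$ for some real number $\pi$.
\end{Proposition}
\begin{proof}
The first assertions are immediate, since $T(X)=x$ amounts to two equations that are linear in the law of $X$. Under (E), Theorem \ref{esscher} shows that $T_1$ is also obtained from a weight $e^{\pi X_2}$. Taking $X_2$ constant shows that the level is again $\alpha$. Let $z'<0<z$, and consider a law carried by $(u,z)$ and $(-1,z')$. Choose its probabilities so that $T_2=0$, and then $u>0$ so that $T_1=0$. Comparing the two equations for $T_1$ gives $g(z)/g(z')=e^{\pi(z-z')}$. Hence $g(z)e^{-\pi z}$ is constant.
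\end{proof}

\subsection{Impact of dependence}
\begin{Proposition}[Sensitivity to dependence]\label{dep}
For a weighted expectile $T$, the following are equivalent:
\begin{enumerate}
\item all the weights are constant;
\item $T(X)$ depends only on the univariate marginal laws;
\item $T(rX)=rT(X)$ for all $X$ and all $r>0$;
\item $T(X+X')\le T(X)+T(X')$ componentwise, for all $X$ and $X'$.
\end{enumerate}
\end{Proposition}
\begin{proof}
Clearly (1) implies the other items. Under (3), homogeneity in the first line gives $T_1(U,W)=T_1(U,rW)$, which tends to $T_1(U,0)$ as $r\to0$. Under (4), we have $T_1(U,W)\le T_1(U,W')+T_1(0,W-W')=T_1(U,W')$ for all $W,W'$. The same holds for each line, so both (3) and (4) imply (2).

Suppose that $a_1(w)\ne a_1(w')$. Take a law with $T_1=0$ that charges all six points of $\{-1,0,1\}\times\{w,w'\}$. Move a small mass from $(1,w)$ to $(1,w')$, and the same mass from $(0,w')$ to $(0,w)$. The marginal laws are unchanged, but $T_1$ is no longer zero. The other weights are treated in the same way. So (2) implies (1).
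\end{proof}
The passage from (3) to (2) uses only (C) and (E). It applies to the expectiles of \cite{MRS} built from a fixed norm or matrix, whenever they satisfy (E), because they are homogeneous in the whole vector. They can thus be line-wise coherent only if they ignore dependence. For Esscher expectiles, homogeneity in the whole vector is replaced by a rule for changes of units, similar to the pseudo-invariance of \cite{MRS}.

\begin{Proposition}[Properties of Esscher expectiles]
Let $T=\ex_\alpha^\Pi$.
\begin{enumerate}
\item For a diagonal matrix $D$ with positive diagonal, $\ex_\alpha^\Pi(DX)=D\,\ex_\alpha^{\Pi D}(X)$.
\item $T_i(X)$ is nondecreasing in $\alpha_i$, and tends to the essential supremum of $X_i$ as $\alpha_i\to1$.
\item If $X_i$ is independent of $X_{-i}$, then $T_i(X)=\ex_{\alpha_i}(X_i)$, for every $\Pi$.
\item Let $d=2$ and $\pi_{12},\pi_{21}\ge0$. If $X$ and $X'$ have the same marginal laws and $F_X\le F_{X'}$, then $T(X)\le T(X')$ componentwise.
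\end{enumerate}
\end{Proposition}
\begin{proof}
Items (1) and (2) are univariate properties, applied under the tilted probability, which is equivalent to the original one. Under independence the tilt does not change the law of $X_i$, which gives (3). For (4), $v_i(s,y)$ is the product of a nondecreasing function of $y_1$ and a nondecreasing function of $y_2$. Hoeffding's covariance formula gives $\E[v_i(s,X)]\le\E[v_i(s,X')]$ for all $s$, so the zeros are ordered.
\end{proof}
The defining equation extends to unbounded risks when its expectations are finite. For a Gaussian vector with standard deviations $\sigma_i$, the tilt only shifts the mean. With $N$ standard normal, we get
$$T_i(X)=\E[X_i]+\sigma_i\,\ex_{\alpha_i}(N)+\sum_{j\ne i}\pi_{ij}\,\mathrm{Cov}(X_i,X_j).$$
The coefficient $\pi_{ij}$ is thus the price that line $i$ pays for each unit of covariance with line $j$.

\section*{Conclusion}
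For bounded risks, continuous scores and lines with a safety loading, elicitability and line-wise coherence characterize the weighted expectiles. Adding invariance by translation reduces the choice of construction to $d$ levels and a matrix of Esscher parameters. The theorem does not cover discontinuous scores, such as those needed for weights given by indicator functions. It also leaves open the case without (L). Weights with $a_i\ge b_i>0$ still give measures satisfying (C) and (E), but our proof that there are no others uses the strict inequality $\kappa_i>1$ in Propositions \ref{osband} and \ref{feedback}.

\end{document}
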